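# A last-violation proof of coverage for the compensatory quantile model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compensatory model of Tian and Yang shifts a quantile estimate by a multiple of its past coverage error. Their main theorem states that the violation frequency converges to the target level and eventually obeys an explicit error bound. We give a proof that applies the definition of the model at two dates, the last violation and the last non-violation, and needs neither induction nor an analysis of excursions. Convergence is obtained under the original hypotheses. The error bound is false for some increasing penalty coefficients, as we show by example. Our argument proves it for every coefficient for which it is true, including the linear coefficient used for Value at Risk.

## 1. Introduction

A quantile forecast at level $\alpha$ should be violated on a fraction $\alpha$ of dates. Backtests of Value at Risk (VaR) check this property, and a misspecified distribution often fails them. Tian and Yang (2021) address the problem with a compensatory model (COMM), which subtracts $\kappa(n)(\hat\alpha_{n-1}-\alpha)$ from the $n$th quantile estimate. Here $\hat\alpha_{n-1}$ is the violation frequency so far, and $\kappa(n)$ increases to infinity. For observations and estimates bounded by $L$, their Theorem 2.1 asserts that $\hat\alpha_n\to\alpha$ almost surely, and that the limit of the events

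$$
|\hat\alpha_n-\alpha|\le \frac{2L}{\kappa(n)}+\frac1n \tag{1.1}
$$

has probability one. As their proof makes explicit, the second assertion means that (1.1) holds for all large $n$.

In this note, we derive the theorem from one observation: the number of violations has not changed since the last violation, and at that date the definition of the model bounds it directly. One correction to the statement is unavoidable. If $\kappa$ has large jumps, (1.1) can fail infinitely often, so the second assertion cannot be proved as printed. We prove it under a condition on $(\alpha,L,\kappa)$ that is also necessary.

The closest earlier arguments come from online conformal prediction. The fact that a large coverage error forces the next outcome underlies Lemma 4.1 of Gibbs and Candès (2021) and its extension to varying step sizes by Angelopoulos et al. (2024). Tian and Yang use the same fact to follow each excursion of the error out of a band and back, and we use its contrapositive. The simplest earlier proof known to us is that of Proposition 2 in Angelopoulos et al. (2023), a two-case induction that keeps the cumulative error within one unit of a nondecreasing envelope. With a suitable envelope, it already yields the convergence of COMM, and it yields (1.1) when $n/\kappa(n)$ is nondecreasing. That proposition does not give (1.1) for coefficients such as $\kappa(n)=n^2$. Going back to the last occurrence of an event is a familiar device in queueing theory, where a backlog is bounded from the start of the current busy period; see Le Boudec and Thiran (2001). None of these results is assumed below.

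The note offers two things. First, by working with the raw counts instead of the centred error, it replaces the induction and its cases with one displayed inequality for each side. Second, it shows that these inequalities give the exact worst case for large $n$, and so determine when (1.1) is valid.

Section 2 contains the complete proof for bounded time series and its extension to unbounded ones. Section 3, which the proof does not use, shows that the condition on $\kappa$ cannot be weakened. Section 4 concludes.

## 2. Coverage of the Compensatory Model

Let $\{X_n\}_{n\ge1}$ be a time series, let $\alpha\in(0,1)$, and let $q_n=q_\alpha(\hat F_n)$ be the $\alpha$ quantile of an estimated distribution of $X_n$. Let $\kappa(n)>0$ be nondecreasing. Starting from $\hat\alpha_0=\alpha$, the model defines

$$
h_n=\mathbf 1\{X_n\le q_n-\kappa(n)(\hat\alpha_{n-1}-\alpha)\},\qquad
\hat\alpha_n=\frac1n\sum_{i=1}^n h_i,\qquad n\ge1. \tag{2.1}
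$$

Date $n$ is a *violation* if $h_n=1$. We write $S_n=n\hat\alpha_n$ and $T_n=n-S_n$ for the numbers of violations and non-violations up to $n$. All arguments concern a single sample path, so hypotheses that hold almost surely give almost sure conclusions.

### 2.1. Bounded time series

For a constant $L>0$, put $\varepsilon_n=2L/\kappa(n)$ and

$$
u_n=\max_{1\le m\le n}(m-1)(\alpha+\varepsilon_m),\qquad
v_n=\max_{1\le m\le n}(m-1)(1-\alpha+\varepsilon_m).
$$

**Theorem 2.1.** *Assume that $|X_n|\le L$ and $|q_n|\le L$ for all $n$, and that $\varepsilon_n\to0$. Then $\hat\alpha_n\to\alpha$. Moreover, (1.1) holds at every $n\ge2$ for which*

$$
\lfloor u_n\rfloor\le n(\alpha+\varepsilon_n)
\quad\text{and}\quad
\lceil v_n\rceil-1\le n(1-\alpha+\varepsilon_n). \tag{2.2}
$$

**Proof**: Fix $n\ge2$. At the last violation $m\le n$, definition (2.1) gives $\kappa(m)(\hat\alpha_{m-1}-\alpha)\le q_m-X_m\le2L$, so

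$$
S_n-1=(m-1)\,\hat\alpha_{m-1}\le u_n. \tag{2.3}
$$

At the last non-violation $k\le n$, it gives $\kappa(k)(\alpha-\hat\alpha_{k-1})<X_k-q_k\le2L$, so

$$
T_n-1=(k-1)(1-\hat\alpha_{k-1})<v_n. \tag{2.4}
$$

(If $m$ or $k$ does not exist, or if $k=1$, the corresponding bound is trivial because $u_n,v_n>0$.) Hence

$$
n|\hat\alpha_n-\alpha|=\max\{S_n-n\alpha,\ T_n-n(1-\alpha)\}\le 1+\max_{i\le n}i\varepsilon_i .
$$

The right side is $o(n)$ because $i\varepsilon_i=o(i)$, which proves convergence. The counts are integers, so under (2.2), inequalities (2.3) and (2.4) bound both terms in braces by $n\varepsilon_n+1$. This is (1.1). $\Box$

**Remark 2.1.** Condition (2.2) does not involve the data, and the usual coefficients satisfy it. It holds at $n$ whenever, for both $c=\alpha$ and $c=1-\alpha$, the sequence $ci+i\varepsilon_i$, $1\le i\le n$, is largest at $i=n$. This gives two simple criteria.

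- If $\kappa(n)/n$ is nonincreasing, both sequences increase. Then (1.1) holds for **every** $n\ge1$, the case $n=1$ being trivial. This includes the choice $\kappa(n)=\beta n$ that Tian and Yang recommend for VaR.
- If $\kappa(n)/n$ is eventually monotone in either direction, then $i\varepsilon_i$ is eventually nondecreasing or convergent. In both cases $ci+i\varepsilon_i$ eventually increases and tends to infinity, so (1.1) holds for all large $n$. This includes $\beta\log(1+n)$, $\beta e^n$, and $\beta n^\gamma$ for all $\beta,\gamma>0$.

**Remark 2.2.** If the limit of the events (1.1) is read as an upper limit, no extra condition is needed. Put $E_n=S_n-n\alpha$. If $E_{n-1}E_n\le0$ infinitely often, then $|E_n|\le|E_n-E_{n-1}|<1$ at those dates, and (1.1) holds there. Otherwise $E_n$ eventually has a fixed sign. If the sign is positive, every sufficiently late violation $n$ satisfies

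$$
0<E_n=(n-1)(\hat\alpha_{n-1}-\alpha)+1-\alpha\le n\varepsilon_n+1.
$$

If it is negative, every sufficiently late non-violation satisfies $0<-E_n\le n\varepsilon_n+1$ in the same way. Both kinds of date occur infinitely often, since $\hat\alpha_n\to\alpha\in(0,1)$.

### 2.2. Unbounded time series

Suppose now that $|X_n|,|q_n|\le L(n)$, where $L(n)>0$ may depend on the path, and set $\varepsilon_n=2L(n)/\kappa(n)$. The proof of Theorem 2.1 bounds the data only at the dates $m$ and $k$, and it never uses monotonicity of $\varepsilon_n$. It therefore applies unchanged. If $L(n)/\kappa(n)\to0$, then $\hat\alpha_n\to\alpha$, and

$$
|\hat\alpha_n-\alpha|\le\frac{2L(n)}{\kappa(n)}+\frac1n
$$

whenever (2.2) holds. In particular, this inequality holds for all $n$ if $\kappa(n)=\beta n$ and $L(n)$ is nondecreasing.

## 3. Worst-Case Series and Results

We return to a constant $L$ and a nondecreasing coefficient $\kappa(n)\to\infty$.

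### 3.1. Constant series: necessity of the condition

**Theorem 3.1.** *If $X_n\equiv-L$ and $q_n\equiv L$, then $S_n=\lfloor u_n\rfloor+1$ for all large $n$. If $X_n\equiv L$ and $q_n\equiv-L$, then $T_n=\lceil v_n\rceil$ for all large $n$. Consequently, for given $(\alpha,L,\kappa)$, the following are equivalent:*

*(a) for every series with $|X_n|,|q_n|\le L$, inequality (1.1) holds for all large $n$;*

*(b) condition (2.2) holds for all large $n$.*

**Proof**: For the first series, $h_k=0$ means $\hat\alpha_{k-1}>\alpha+\varepsilon_k$. By Theorem 2.1, both counts tend to infinity. Hence there is an $m_0$ such that, for $m\ge m_0$, the last non-violation $k\le m$ exists and satisfies $k\ge2$ and $\alpha+\varepsilon_k\le1$. For $n\ge m\ge m_0$ we obtain

$$
S_n\ge S_m=(k-1)\hat\alpha_{k-1}+(m-k)>(m-1)(\alpha+\varepsilon_k)\ge(m-1)(\alpha+\varepsilon_m).
$$

For large $n$, the count $S_n$ also exceeds the finitely many terms with $m<m_0$. Thus $S_n>u_n$, and (2.3) gives $S_n=\lfloor u_n\rfloor+1$.

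For the second series, $h_k=1$ means $1-\hat\alpha_{k-1}\ge1-\alpha+\varepsilon_k$. Taking $k$ to be the last violation up to a sufficiently large $m\le n$, we get

$$
T_n\ge T_m=(k-1)(1-\hat\alpha_{k-1})+(m-k)\ge(m-1)(1-\alpha+\varepsilon_m).
$$

Thus $T_n\ge v_n$ for large $n$, and (2.4) gives $T_n=\lceil v_n\rceil$.

Applying (a) to these two series yields (b). The converse is Theorem 2.1. $\Box$

### 3.2. Empirical median: failure of the unrestricted bound

Condition (b) is not automatic. The next example has a strictly increasing $\kappa$, and its quantile estimate minimizes the historical check function, as in Tian and Yang (2021).

Take $\alpha=1/2$, $L=1$ and $X_n=n^{-1/2}$. Let $q_1=1$, and for $n\ge2$ let $q_n$ be any median of $X_1,\dots,X_{n-1}$. Put $N_j=2^{4^j}$ for $j\ge0$, so that $N_{j+1}=N_j^4$, and define

$$
\kappa(1)=1,\qquad \kappa(n)=N_j+1-\frac1n\quad\text{for }N_j\le n<N_{j+1}.
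$$

All hypotheses of the original theorem hold.

**Theorem 3.2.** *For this series, (1.1) fails at $n=N_j$ for all large $j$, even if its right side is multiplied by any fixed constant.*

**Proof**: The series decreases, so $q_n\ge\sqrt{2/(n+1)}$. Hence $q_n-X_n\ge1/(3\sqrt n)$ for $n\ge8$.

Let $N=N_j$ with $j$ large, and let $k$ be the last non-violation strictly before $N$. We have $k\ge T_{N-1}$, and $T_{N-1}/N\to1/2$ by Theorem 2.1. Thus $k-1\ge N/3$ for large $j$. Also $\kappa(k)\le N^{1/4}+1\le2N^{1/4}$. Since $h_k=0$,

$$
S_{k-1}-\frac{k-1}2>(k-1)\,\frac{q_k-X_k}{\kappa(k)}
\ge\frac N3\cdot\frac1{3\sqrt N}\cdot\frac1{2N^{1/4}}=\frac{N^{1/4}}{18}.
$$

At most two of $h_k,\dots,h_N$ are zero, so

$$
N\left(\hat\alpha_N-\tfrac12\right)>\frac{N^{1/4}}{18}-1\longrightarrow\infty .
$$

On the other hand, $\kappa(N)\ge N$, so $N$ times the right side of (1.1) is at most $3$. $\Box$

## 4. Conclusion

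The coverage guarantee of COMM follows from its defining inequality at the last violation and the last non-violation. These two dates give convergence for every penalty coefficient tending to infinity. They also give the exact worst-case counts for large $n$, and hence the error bound of Tian and Yang for precisely those coefficients for which it is valid. Logarithmic, linear, power and exponential coefficients all qualify, while a coefficient with long plateaus and large jumps may not.
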